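# Computing only minimal answers in stratified disjunctive databases with only a SAT oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson gave a complete and irredundant method for computing the minimal answers of a propositional disjunctive database under the stable model semantics, and left its efficiency open. We show that the $N$ minimal answers of a stratified database with $n$ predicates and $d$ strata can be listed, without repetition or backtracking, using at most $(n+1)N+d$ calls to a SAT oracle that returns assignments. The remaining work between answers is polynomial in the size of the database. The calls concern a circuit with at most $n$ inputs, which grows by $O(n)$ gates per answer. In contrast, deciding whether two predicates lie in a common minimal answer is $\Sigma_3^P$-complete, even with two strata. A randomised variant makes an expected $O(dn^4)$ larger calls, whatever the value of $N$. For arbitrary databases a $\Sigma_2^P$ oracle suffices, and for answers confined to a given set of predicates a $\Sigma_3^P$ oracle suffices. Unless the polynomial hierarchy collapses, no deterministic output-polynomial method can lower any of these three oracles by a level.

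## Introduction

The rules of a propositional disjunctive deductive database have the form
$$a_1\wedge\dots\wedge a_r\wedge\neg b_1\wedge\dots\wedge\neg b_s\to c_1\vee\dots\vee c_t ,$$
where $t\ge1$. An *answer* is a disjunction of predicates that holds in every stable model. It is *minimal* if no predicate can be removed from it.

Johnson [Jo03] showed how to compute minimal answers without generating non-minimal ones. His method, developed first for stratified databases, adds one predicate at a time and verifies that the resulting partial answer lies within a minimal answer. Every minimal answer can be reached in this way. However, a failed verification causes a step to be undone, one answer may be reached by several routes, and no bound on the cost is given. Verification also requires entailment tests, which are $\Pi_2^P$-complete even for stratified databases [Ei95].

Other approaches pay for the stable models as well as for the answers. Bottom-up evaluation passes through the models of each stratum [Fe95, Bh11]. Joint generation [Bi95, Gu99] lists a family of sets together with its minimal transversals, which here means listing both the answers and the stable models. The same duality is used to enumerate explanations [Ma21] and unsatisfiable subsets of logic programs [Al23]. The SAT-based monotonization algorithm of Feldman and Shoham [Fl22] is likewise bounded in terms of the number of minimal models. But the database $\{x_i\vee\bar x_i\mid i\le r\}$ has $r$ minimal answers and $2^r$ stable models.

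Creignou et al. [Cr19] classify hard enumeration problems by the oracle that they need. They observed, for minimal models, that listing all solutions can be easier than extending a partial solution. For minimal answers, the standard backtracking search gives polynomial delay with a $\Sigma_3^P$ oracle. We know of no earlier output-polynomial method with a weaker oracle, even for stratified databases.

The main result of this paper (Theorem 3.6) lowers that oracle by two levels. For stratified databases, about $n$ SAT calls per answer suffice. The method is complete, outputs each answer once, and extends every partial answer that it forms to the very next output. It never performs a $\Pi_2^P$ test, because the answers already found describe the stable models of the lower strata exactly, and this description reduces entailment in the next stratum to unsatisfiability. There is a price. The answers must be stored, the SAT instances grow with them, and we work with complete assignments to the strata considered so far, where [Jo03] can sometimes use partial models.

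Section 1 fixes terminology. Section 2 gives a method for arbitrary databases that needs only a $\Sigma_2^P$ oracle. Section 3 proves the main theorem, for a class that properly contains the stratified databases. Section 4 uses randomisation to bound the number of calls independently of the number of answers.

Section 5 shows that these oracles are needed. Section 6 proves that the property verified at each step of Johnson's method is $\Sigma_3^P$-complete, settles Question 3(v) of [Jo03], and treats queries. Section 7 concludes, and Appendix A contains a worked example.

## §1. Minimal answers and oracles

This section recalls the semantics and explains how cost is measured.

**1.1 Notation.** $T$ is a finite set of rules over a set $L$ of $n\ge1$ predicates, and $\|T\|$ is $n$ plus the total length of the rules. The unnegated predicates in the body of a rule are its *antecedents*. We allow bodies consisting only of negative literals. (To meet the convention of [Jo03], add to such bodies a new predicate asserted as a fact.) Subsets of $L$ are identified with truth assignments.

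A *transversal* of a family $F$ of sets is a set meeting every member of $F$. We write $\mathrm{Tr}(F)$ for the family of minimal transversals. Thus $\mathrm{Tr}(\emptyset)=\{\emptyset\}$ and $\mathrm{Tr}(\{\emptyset\})=\emptyset$.

**1.2 Definitions.**

**(a)** For $M\subseteq L$, the *reduct* $T|M$ is obtained by deleting the rules that negate a member of $M$, and deleting the negative literals of the other rules. $M$ is *stable* if it is a minimal model of $T|M$ [Pr91]. The family of stable models is $\mathrm{SM}(T)$.

**(b)** A set $A\subseteq L$ is an *answer* if it meets every stable model. Deciding this is an *entailment test*, a problem in $\Pi_2^P$. We put $\mathrm{Ans}(T)=\mathrm{Tr}(\mathrm{SM}(T))$ and $N=|\mathrm{Ans}(T)|$.

**(c)** For $H\subseteq L$, put $\mathrm{Ans}_H(T)=\{A\in\mathrm{Ans}(T)\mid A\subseteq H\}$.

Every stable model is a minimal model of $T$, so no stable model contains another. If $T$ has no negation, its stable models are exactly its minimal models.

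**1.3 Measuring cost.** A *SAT call* returns a satisfying assignment of a Boolean circuit, or reports that there is none. The oracle's own time is not counted. In Sections 2 and 3 we keep one circuit to which gates are only added. A call names a gate, together with inputs whose values are held fixed. An oracle that answers only yes or no can be used there instead, with $n$ further calls for each set that has to be found.

A method is *output-polynomial* if its total time is polynomial in $\|T\|$ and the number of sets to be listed, with every oracle query written out in full.

## §2. Gaps

Given some of the minimal answers, we show that one SAT call detects whether any are missing. The loop of finding a counterexample and minimising it is that of Angluin's algorithm for learning monotone formulas [An88]. The point here is that the counterexample can be found in NP.

**2.1 Definition.** Let $F\subseteq\mathrm{Ans}(T)$. A *gap* of $F$ is a minimal transversal of $F$ that is not a stable model of $T$.

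**2.2 Lemma.** Let $F\subseteq\mathrm{Ans}(T)$.

**(a)** A gap $X$ of $F$ contains no stable model. Hence $L-X$ is an answer, and it contains no member of $F$.

**(b)** $F=\mathrm{Ans}(T)$ iff $F$ has no gap.

**(c)** $\mathrm{Tr}(\mathrm{Ans}(T))=\mathrm{SM}(T)$.

**(d)** If $F\subseteq F'\subseteq\mathrm{Ans}(T)$, then every gap of $F'$ contains a gap of $F$.

**Proof (a).** A stable model $M\subseteq X$ would be a transversal of $F$, and so would equal $X$. Thus every stable model meets $L-X$. Every member of $F$ meets $X$, so none lies within $L-X$.

**(b).** If there is a gap, then (a) yields a minimal answer outside $F$. Conversely, let $A\in\mathrm{Ans}(T)-F$. No member of $F$ is contained in $A$, so $L-A$ contains a minimal transversal of $F$. This transversal misses the answer $A$, and is therefore a gap.

**(c).** By (b), every minimal transversal of $\mathrm{Ans}(T)$ is stable. A stable model $M$ is a transversal of $\mathrm{Ans}(T)$, so it contains a minimal one. That one is stable, and hence equals $M$.

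**(d).** A gap of $F'$ contains a minimal transversal of $F$, which by (a) is not stable. ∎

Part (c) is the classical duality of transversals. We turn a gap into an answer by the usual deletion procedure (see [Ma14]).

**2.3 Definition.** Fix an ordering of $L$. Suppose that $L-X=\{a_1,\dots,a_t\}$, listed in order, is an answer. Put $P_0=\emptyset$ and
$$P_j=\begin{cases}P_{j-1}&\text{if }P_{j-1}\cup\{a_{j+1},\dots,a_t\}\text{ is an answer,}\\ P_{j-1}\cup\{a_j\}&\text{otherwise.}\end{cases}$$
We call the sets $P_j$ *partial answers*, and write $\alpha(X)=P_t$.

**2.4 Lemma.** $\alpha(X)$ is a minimal answer. It is disjoint from $X$ and contains every $P_j$.

**Proof.** By induction, $P_j\cup\{a_{j+1},\dots,a_t\}$ is an answer for every $j$. If $a_j\in P_t$, then $P_t-\{a_j\}$ is contained in $P_{j-1}\cup\{a_{j+1},\dots,a_t\}$, which is not an answer. So $P_t$ is a minimal answer. The other claims are immediate. ∎

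**2.5 A circuit for minimal transversals.** Let $F$ be a family of subsets of $V\subseteq L$. For $A\in F$, let $\mathrm{one}_A$ be a circuit of size $O(n)$ saying that at most one member of $A$ is true. Put
$$\mu[F,V]=\bigwedge_{A\in F}\ \bigvee_{a\in A}a\ \ \wedge\ \ \bigwedge_{a\in V}\Big(a\to\bigvee_{A\in F,\ a\in A}\mathrm{one}_A\Big).$$
A transversal is minimal iff each of its elements is its only element in some member of $F$. So $X$ satisfies $\mu[F,V]$ iff $X\cap V\in\mathrm{Tr}(F)$.

We keep a gate for the first conjunction and, for each $a$, a gate for the last disjunction. Adding a set to $F$, or enlarging $V$, then takes $O(n)$ new gates.

**2.6 Theorem.** The minimal answers of an arbitrary database can be listed, each exactly once, with $N+1$ SAT calls and at most $nN$ entailment tests. The method is output-polynomial with a $\Sigma_2^P$ oracle.

**Proof.** Start with $F=\emptyset$. While $F$ has a gap $X$, output $\alpha(X)$ and add it to $F$. By Lemmas 2.2 and 2.4, each pass outputs a new minimal answer, and the loop stops exactly when $F=\mathrm{Ans}(T)$. To find a gap, make one SAT call on
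$$\mu[F,L](X)\wedge\big(X\not\models T\ \vee\ (Y\subsetneq X\wedge Y\models T|X)\big),$$
where $Y$ is a second set of $n$ inputs. ∎

## §3. Stratified databases

We now replace each entailment test by a single SAT call. Evaluation stratum by stratum, and the passage between models and disjunctive facts, are familiar [Fe95, Bh11]. Here the models of a stratum are never listed. They are represented by the circuit of 2.5, built from answers that have to be output in any case.

**3.1 Definitions.** A *layering* of $T$ is a map from $L$ onto a set of levels $\{1,\dots,d\}$ such that, in each rule, the head predicates share one level and no body predicate has a higher level.

The *layer* $R_i$ consists of the rules whose heads have level $i$. Let $L_i$ be the set of predicates of level at most $i$, and regard $T_i=R_1\cup\dots\cup R_i$ as a database over $L_i$. In particular $\mathrm{SM}(T_0)=\{\emptyset\}$ and $\mathrm{Ans}(T_0)=\emptyset$.

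The layer $R_i$ is *positive* if it negates no predicate of level $i$. A *stratification* is a layering whose layers are all positive. If one exists, it can be found in polynomial time.

Form the graph with an arc from each antecedent of a rule in $R_i$ to each head predicate of that rule. The layer is *head-cycle-free* if no two distinct predicates in the same head are reachable from each other. For head-cycle-free databases, stability of a given set can be tested in polynomial time [Be94].

For $K\subseteq L_{i-1}$, let $R_i[K]$ be obtained by evaluating the literals over $L_{i-1}$ according to $K$. Rules with a false body literal are deleted, and true body literals are removed.

**3.2 Theorem** (splitting [Li94]). Let $M\subseteq L_i$ and $K=M\cap L_{i-1}$. Then $M\in\mathrm{SM}(T_i)$ iff $K\in\mathrm{SM}(T_{i-1})$ and $M-K\in\mathrm{SM}(R_i[K])$.

**3.3 Definition.** A layering is *admissible* if

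**(i)** every layer is positive or head-cycle-free, and

**(ii)** $R_i[K]$ has a stable model whenever $i\ge2$ and $K\in\mathrm{SM}(T_{i-1})$.

Every stratification is admissible, since then $R_i[K]$ has no negation and has non-empty heads. Admissibility also allows an arbitrary head-cycle-free first layer. It further allows non-disjunctive layers with no dependency cycle through an odd number of negations, since these always have stable models [Fa94]. Our method assumes (ii) and does not test it.

For the next two lemmas, fix an admissible layering.

**3.4 Lemma.** For $1\le i\le d$, $\ \mathrm{Ans}(T_i)=\{A\in\mathrm{Ans}(T)\mid A\subseteq L_i\}$.

**Proof.** Theorem 3.2 and condition (ii) give $\mathrm{SM}(T_i)=\{M\cap L_i\mid M\in\mathrm{SM}(T)\}$. Hence $T_i$ and $T$ have the same answers within $L_i$, and therefore the same minimal ones. ∎

For $X\subseteq L_i$ define
$$\Psi_i(X)=\mu[\mathrm{Ans}(T_{i-1}),L_{i-1}](X)\ \wedge\ \theta_i(X).$$
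If $R_i$ is positive, $\theta_i(X)$ says that $X\models R_i$. Otherwise it says that $X-L_{i-1}$ is a stable model of the head-cycle-free database $R_i[X\cap L_{i-1}]$. In either case a circuit for $\theta_i$ can be built in polynomial time, and in the first case it has linear size.

The circuit $\Psi_i$ may accept sets that are not stable. It nevertheless settles both of the questions that we need to ask.

**3.5 Lemma.**

**(a)** Every stable model of $T_i$ satisfies $\Psi_i$. Every $X\subseteq L_i$ satisfying $\Psi_i$ contains a stable model of $T_i$.

**(b)** A set $A\subseteq L_i$ is an answer of $T_i$ iff no subset of $L_i-A$ satisfies $\Psi_i$.

**(c)** If $F\subseteq\mathrm{Ans}(T_i)$, then the gaps of $F$ in $T_i$ are exactly the solutions of $\mu[F,L_i]\wedge\neg\Psi_i$.

**Proof (a).** Put $K=X\cap L_{i-1}$. By Lemma 2.2(c), the first conjunct of $\Psi_i$ holds iff $K\in\mathrm{SM}(T_{i-1})$. So by Theorem 3.2 every stable model of $T_i$ satisfies $\Psi_i$.

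Now let $X$ satisfy $\Psi_i$. If $R_i$ is not positive, then $X$ is itself stable by Theorem 3.2. If $R_i$ is positive, then $X-K$ is a model of the negation-free database $R_i[K]$, and contains a minimal model $J$ of it. By Theorem 3.2, $K\cup J$ is a stable model of $T_i$ contained in $X$.

**(b).** By (a), $L_i-A$ contains a stable model iff it contains a solution of $\Psi_i$.

**(c).** A minimal transversal that fails $\Psi_i$ is not stable, by (a). Conversely, a gap contains no stable model by Lemma 2.2(a), and so fails $\Psi_i$. ∎

**3.6 Theorem.** Let $T$ be stratified with $d$ strata or, more generally, be given with an admissible layering having $d$ layers. There is a deterministic method, using no oracle other than SAT, with the following properties.

**(a)** It outputs each minimal answer of $T$ exactly once, and nothing else.

**(b)** Each partial answer that it forms is contained in the next answer that it outputs.

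**(c)** It makes at most $(n+1)N+d$ SAT calls. Before the first output, between consecutive outputs, and after the last, it makes at most $n+d+1$ calls and does work polynomial in $\|T\|$.

**(d)** Its circuit has at most $n$ inputs. After $k$ outputs it has $\|T\|^{O(1)}+O(nk)$ gates, and $O(\|T\|+n(k+d))$ gates in the stratified case.

In particular, the method is output-polynomial with an NP oracle.

**Proof.** Start with $F=\emptyset$, and perform the following stage for $i=1,\dots,d$.

1. Build $\Psi_i$, using the current $F$ as $\mathrm{Ans}(T_{i-1})$.
2. Make a SAT call on $\mu[F,L_i]\wedge\neg\Psi_i$. If there is no solution, end the stage.
3. Given a solution $X\subseteq L_i$, compute $\alpha(X)$ in $T_i$. To test whether a set $A$ is an answer, make one SAT call on $\Psi_i$ with the members of $A$ held false.
4. Output $\alpha(X)$, add it to $F$, and return to step 2.

We claim that $F=\mathrm{Ans}(T_{i-1})$ at the start of stage $i$. This holds for $i=1$. Suppose that it holds for $i$. Then step 1 is correct, and $F\subseteq\mathrm{Ans}(T_i)$ by Lemma 3.4. By Lemma 3.5, step 2 finds a gap whenever there is one, and the tests in step 3 are correct. By Lemmas 2.2 and 2.4, each pass adds a new member of $\mathrm{Ans}(T_i)$, and the stage ends exactly when $F=\mathrm{Ans}(T_i)$. This proves the claim, and shows that the final value of $F$ is $\mathrm{Ans}(T)$.

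Nothing is ever removed from $F$, so (a) follows. Part (b) is Lemma 2.4.

Each output costs one successful call in step 2 and at most $n$ calls in step 3. Each stage has one unsuccessful call in step 2. Each $\theta_i$ is built once, and by 2.5 every output and every stage adds $O(n)$ further gates. Since $d\le n$, this gives (c) and (d). ∎

It is $\Pi_2^P$-hard to check a single answer of a stratified database (see the proof of Theorem 6.3(a)). The complete list can be checked one level lower.

**3.7 Corollary.** Given a stratified $T$ and a family $F$ of subsets of $L$, deciding whether $F=\mathrm{Ans}(T)$ is coNP-complete.

**Proof.** First check that no member of $F$ contains another. Put $F_0=\emptyset$, and $F_i=\{A\in F\mid A\subseteq L_i\}$ for $i\ge1$. Let $\Psi_i'$ be $\Psi_i$ with $F_{i-1}$ in place of $\mathrm{Ans}(T_{i-1})$. Consider the following coNP condition:

> For each $i$, every solution of $\Psi_i'$ meets every member of $F_i$, and every minimal transversal of $F_i$ satisfies $\Psi_i'$.

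If $F=\mathrm{Ans}(T)$, this holds by Lemmas 2.2(c), 3.4 and 3.5.

Conversely, suppose that it holds, and assume inductively that $F_{i-1}=\mathrm{Ans}(T_{i-1})$, so that $\Psi'_i=\Psi_i$. By the first half of the condition, all members of $F_i$ are answers of $T_i$. By the second, every transversal of $F_i$ contains a stable model of $T_i$. The complement of an answer is therefore not a transversal of $F_i$, so every answer contains a member of $F_i$. Hence $F_i=\mathrm{Ans}(T_i)$.

For hardness, write each clause of a CNF formula $\varphi$ as a negation-free rule, and add a new predicate $z$ to every head. Add also the rule $z\vee z'$, with $z'$ new. If $\varphi$ is unsatisfiable, then $\{z\}$ is the only minimal model. Otherwise some minimal model omits $z$. So $\mathrm{Ans}(T)=\{\{z\}\}$ iff $\varphi$ is unsatisfiable. ∎

## §4. Computing answers in parallel

In Theorem 3.6 each answer waits for its predecessor. We now show that many can be found at once. We use the isolation technique of Valiant and Vazirani [Va86], and the standard counting argument for combining independent oracle calls (see [Bu91]). A *round* is a set of calls none of which depends on the result of another.

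**4.1 Theorem.** Under the hypotheses of Theorem 3.6, there is a randomised method that always lists $\mathrm{Ans}(T)$ without repetition in output-polynomial time, and whose SAT calls fall into an expected $O(dn^3)$ rounds.

Alternatively, the expected total number of SAT calls can be made $O(dn^4)$. The size and number of inputs of each circuit are then polynomial in $\|T\|$ and the number of answers found so far.

**Proof.** Within stage $i$ we treat gaps in order of size. For $s=0,\dots,|L_i|$, perform the following *batch* for as long as a SAT call finds a gap of size $s$.

Let $B$ be the current set of gaps of size $s$, and put $f=|F|+1$. Make $32f$ independent trials in one round. In each trial, for each $k=1,\dots,n+1$, choose a uniformly random affine map $h:\mathrm{GF}(2)^{L_i}\to\mathrm{GF}(2)^k$, and ask for some $X\in B$ with $h(X)=0$. By Lemma 3.5(c) this is a SAT call. Then compute $\alpha(X)$ in parallel for all gaps obtained, including the one that started the batch. Output the distinct results and add them to $F$.

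*Correctness.* By Lemma 2.2(d), once there are no gaps of size below $s$, none appear later in the stage. From then on the set of gaps of size $s$ can only shrink. Hence the stage ends with no gaps. Each batch takes time polynomial in $\|T\|$ and $f$ and finds a new answer, so the method is output-polynomial.

*Progress in a batch.* Let $b=|B|$, and take $k$ with $2b\le2^k<4b$. Say that a trial *isolates* $X$ if $X$ is the only member of $B$ sent to $0$ by the trial's map for this $k$. The oracle must then return $X$. The values of $h$ are uniform and pairwise independent, so each $X\in B$ is isolated with probability at least
$$2^{-k}-(b-1)2^{-2k}>\frac1{8b}.$$

Let $D_j$ consist of the members of $B$ that meet $\alpha(X)$ for every $X$ isolated in the first $j$ trials. Call trial $j$ *good* if $|D_{j-1}|\le b/2$ or if it isolates a member of $D_{j-1}$. Whatever the earlier trials were, trial $j$ is good with probability at least $1/16$. In an unending sequence of trials, the expected wait for $f$ good ones would be at most $16f$. By Markov's inequality, the batch has $f$ good trials with probability at least $1/2$.

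Suppose that it does. If some $|D_j|\le b/2$, then at most $b/2$ gaps of size $s$ remain, since they all lie in $D_j$. Otherwise each good trial isolates a set $X$ that meets the answers arising from all earlier isolated sets. Since $\alpha(X)$ misses $X$, it differs from each of those answers. So $F$ gains at least $f$ members, and $f$ at least doubles.

*Counting.* As $1\le f\le2^n$, doubling occurs at most $n$ times. Halving occurs at most $n+1$ times for each pair $(i,s)$. The expected number of batches is therefore at most $2(n+d(n+1)^2)$. Each batch takes at most $n+2$ rounds, and at most $d(n+1)$ further calls report that no gap of the current size exists. This gives $O(dn^3)$ rounds.

Finally, a round has $q=O(n2^n)$ calls. Give its $q$ circuits disjoint inputs, and find by binary search the largest $t$ such that at least $t$ of them can be satisfied simultaneously. An assignment attaining this $t$ satisfies every one of them that is satisfiable. The round is thus simulated by $O(n)$ calls. ∎

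## §5. Lower bounds

We show that the SAT oracle of Theorem 3.6 cannot be removed, and that small departures from stratification force the oracle of Theorem 2.6. All lower bounds concern deterministic methods. They use the following standard argument (cf. [La80]).

**5.1 Lemma.** Suppose that each instance of a decision problem yields, in polynomial time, a database $T$, a set $H\subseteq L$ and a family $F_0$, such that the instance is positive iff $\mathrm{Ans}_H(T)\not\subseteq F_0$. If these families $\mathrm{Ans}_H(T)$ can be listed in output-polynomial time with an oracle $O$, then the problem is in $\mathrm P^O$.

**Proof.** Run the method for the time that it is allowed when there are at most $|F_0|$ outputs. If it has not halted, the instance is positive. Otherwise inspect its output. ∎

In the constructions below, a variable $v$ and its negation $\bar v$ are treated as two predicates. For a tuple $x$ of variables, $\mathrm{Lit}(x)$ is the set of its literals. An *assignment* to $x$ is a subset of $\mathrm{Lit}(x)$ with exactly one literal for each variable.

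Section 5 of [Jo03] reduces the run-time cost by compiling the intensional rules. The next result shows that no such compilation gives output-polynomial time, unless $\mathrm P=\mathrm{NP}$.

**5.2 Theorem.** Consider databases consisting of the single rule $\neg p\to q$ and of disjunctive facts, each with at most three predicates and not mentioning $q$. Unless $\mathrm P=\mathrm{NP}$, their minimal answers cannot be listed in output-polynomial time without an oracle.

**Proof.** We adapt the use of complementary pairs in [Gu99]. Let $\varphi$ be a CNF formula with clauses $C_1,\dots,C_m$, where $m\ge1$. Let $E$ consist of the facts
$$p\vee c_j,\qquad c_j\vee l\quad(l\in C_j),\qquad c_j\vee x_i\vee\bar x_i,$$
for all $j\le m$ and all variables $x_i$. Put $T=E\cup\{\neg p\to q\}$. The stable models are the minimal models of $E$, with $q$ added to those that omit $p$.

Regarding facts as sets, let $F_0$ consist of $E$, the set $\{p,q\}$, and the sets $\{q,x_i,\bar x_i\}$.

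Suppose that a set $S$ of literals contains a complementary pair or meets every clause. A stable model missing $S$ contains every $c_j$, so it omits $p$ and contains $q$. Thus $S\cup\{q\}$ is an answer. It follows that all members of $F_0$ are answers. It also follows that a satisfying assignment $S$ gives an answer $S\cup\{q\}$ containing no member of $F_0$, whence $\mathrm{Ans}(T)\not\subseteq F_0$.

Conversely, let $A\in\mathrm{Ans}(T)-F_0$. Then $A$ contains no member of $F_0$. In particular some minimal model of $E$ misses $A$, so $q\in A$. Hence $A$ contains neither $p$ nor a complementary pair.

For each $j$, the set $A\cup\{c_j\}$ contains a member of $E$. Otherwise some minimal model of $E$ would miss it; that model would contain $p$, and would be a stable model missing $A$. The member in question can only be $\{c_j,l\}$ with $l\in C_j$. So the literals in $A$ are consistent and meet every clause, and $\varphi$ is satisfiable. Apply Lemma 5.1 with $H=L$. ∎

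The remaining reductions use the saturation technique of Eiter and Gottlob [Ei95]. For a CNF formula $\varphi(x,y,z)$, let $G$ consist of the rules
$$x_i\vee\bar x_i,\qquad g\to y_j\vee\bar y_j,\qquad g\to z_k\vee\bar z_k,\qquad w\to z_k,\qquad w\to\bar z_k,$$
for all $i,j,k$, together with the rule $g\wedge\bigwedge_{l\in C}\bar l\to w$ for each clause $C$. Below, $X,Y,Z$ range over assignments to $x,y,z$.

**5.3 Lemma.** The minimal models of $G\cup\{g\}$ are the sets of the following two types:

**(I)** $\{g\}\cup X\cup Y\cup Z$, where $\varphi(X,Y,Z)$ is true;

**(II)** $\{g,w\}\cup X\cup Y\cup\mathrm{Lit}(z)$, where $\varphi(X,Y,z)$ is unsatisfiable.

**Proof.** These sets are models. If one contains another, then they share $X$ and $Y$, so they have the same type and are equal. It remains to show that every model $M$ contains one of them.

Certainly $M$ contains $g$ and some $X,Y,Z$. If $w\notin M$, then the clause rules force $\varphi(X,Y,Z)$ to be true. If $w\in M$, then $\mathrm{Lit}(z)\subseteq M$, and $M$ contains a set of type I or II according as $\varphi(X,Y,z)$ is satisfiable or not. ∎

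The *dependency graph* of a database has an arc from each body predicate of a rule to each of its head predicates. The arc is negative if the body predicate is negated.

**5.4 Theorem.** In each of the following classes, finding one minimal answer is $\Sigma_2^P$-hard, and there is no output-polynomial method with an NP oracle unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.

**(a)** Databases with one negative literal, whose arc lies on no dependency cycle.

**(b)** Databases with two negative literals, in which every dependency cycle has an even number of negative arcs.

**(c)** Databases with two layers, the first positive and the second a single non-disjunctive rule.

**Proof.** Take $x$ to be empty. A set of type II exists iff $\exists y\forall z\,\neg\varphi$, which is a $\Sigma_2^P$-complete condition [Wr77]. Put
$$\begin{aligned}T_a&=G\cup\{g\vee h,\ \ \neg w\to h\},\\ T_b&=G\cup\{\neg h\to g,\ \ \neg w\to h\},\\ T_c&=G\cup\{g\vee h,\ \ g\wedge\neg w\wedge\neg e\to e\}.\end{aligned}$$
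These lie in the three classes. (In $T_b$ the two negative arcs are the only arcs into and out of $h$.) We claim that in each case the stable models are $\{h\}$ and the sets of type II.

The set $\{h\}$ is stable in each case, so every other stable model omits $h$. A model $M$ of $T_a$ or $T_b$ that omits $h$ contains $w$. On subsets of such an $M$, the reduct is equivalent to $G\cup\{g\}$. Lemma 5.3 now gives the claim for $T_a$ and $T_b$.

In $T_c$, the first layer $G\cup\{g\vee h\}$ has as minimal models $\{h\}$ and the sets of types I and II. The second layer reduces to $\neg e\to e$ for type I, and disappears otherwise. Since $\neg e\to e$ has no stable model, Theorem 3.2 gives the claim.

If no set of type II exists, then $\{h\}$ is the only minimal answer. Otherwise there are minimal answers, and $\{h\}$ is not one of them. Apply Lemma 5.1 with $H=L$ and $F_0=\{\{h\}\}$. ∎

Thus none of the hypotheses of Theorem 3.6 can simply be dropped. The database $T_a$ would be stratified if a head could span two levels. With a single layer, $T_b$ meets every requirement except possibly 3.3(i). The layering of $T_c$ meets every requirement except possibly 3.3(ii).

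## §6. Partial answers and query answers

Theorems 1.6 and 3.3 of [Jo03] characterise the sets that are contained in a minimal answer. For a single predicate this property is $\Sigma_2^P$-complete, as noted there. We show that a second predicate raises it by a level. A related $\Sigma_3^P$-completeness result, for the existence of inconsistency reasons in disjunctive programs, is due to Redl [Re18]. The databases below are stratified and hence consistent.

**6.1 Theorem.** Deciding whether a given set of predicates is contained in a minimal answer is $\Sigma_3^P$-complete. This holds even for sets of two predicates, in databases with two strata and one negative literal.

**Proof.** For membership, guess the minimal answer and check it with at most $n+1$ entailment tests.

For hardness, deciding the truth of $\Phi=\exists x\forall y\exists z\,\varphi$ is $\Sigma_3^P$-complete [Wr77]. Let
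$$T=G\cup\{g\vee h,\ \ h\to w\}\cup\{h\to l\mid l\in\mathrm{Lit}(y)\}\cup\{\neg w\to q\},$$
with $q$ alone in the second stratum.

By Lemma 5.3, the minimal models of the first stratum that omit $h$ are the sets of types I and II. Every model containing $h$ contains a set of the form

**(III)** $\{h,w\}\cup X\cup\mathrm{Lit}(y)\cup\mathrm{Lit}(z)$.

Each such set is a model. It is minimal, because any model within it omits $g$ and so contains $h$. Hence the stable models of $T$ are the sets of type I with $q$ added, and the sets of types II and III.

Put $H=\{h,q\}\cup\mathrm{Lit}(x)$, and let $F_0$ be the family of pairs $\{x_i,\bar x_i\}$, all of which are answers. We show that the following are equivalent.

1. $\Phi$ is true.
2. $\mathrm{Ans}_H(T)\not\subseteq F_0$.
3. Some minimal answer contains both $h$ and $q$.

$(1\to2)$. Let $X$ witness $\Phi$. No set of type II contains $X$, so $\{h,q\}\cup(\mathrm{Lit}(x)-X)$ is an answer. It lies within $H$ and contains no member of $F_0$.

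$(2\to3)$. Let $A\in\mathrm{Ans}_H(T)-F_0$. Then $A$ contains no member of $F_0$, so it misses some assignment $X$. The model of type III containing $X$ shows that $h\in A$. There is also a stable model of type I or II containing $X$. It can meet $A$ only in $q$, so $q\in A$.

$(3\to1)$. Let $A$ be a minimal answer containing $h$ and $q$. By minimality there are stable models $M_h$ and $M_q$ with $M_h\cap A=\{h\}$ and $M_q\cap A=\{q\}$. The first has type III, so for some $X$ the answer $A$ misses $\{w\}\cup X\cup\mathrm{Lit}(y)\cup\mathrm{Lit}(z)$. The second has type I, so $g\notin A$. Hence $A$ would miss any set of type II containing $X$. There is therefore no such set, and $X$ witnesses $\Phi$. ∎

A family of subsets of $L$ is a *minimal answer mask* if every minimal answer is contained in one of its members. Question 3(v) in Section 9 of [Jo03] asks for the complexity of recognising masks.

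**6.2 Corollary.** Recognising minimal answer masks is $\Pi_3^P$-complete, even for families of two sets and databases with two strata.

**Proof.** To refute a proposed mask, guess and check a minimal answer contained in none of its members. In the database above, $\{L-\{h\},\,L-\{q\}\}$ is a mask iff $\Phi$ is false. ∎

Section 6 of [Jo03] considers the query $?\bigvee H$, whose minimal answers are the members of $\mathrm{Ans}_H(T)$. It is suggested there that the restriction to $H$ makes the computation cheaper. When cost is measured against the size of the output, the restriction makes it harder.

**6.3 Theorem.**

**(a)** Unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$, the family $\mathrm{Ans}_H(T)$ cannot be listed in output-polynomial time with an NP oracle, even if $T$ has two strata and $H$ omits just one predicate.

**(b)** Unless $\Sigma_3^P=\mathrm P^{\Sigma_2^P}$, it cannot be listed for general $H$ in output-polynomial time with a $\Sigma_2^P$ oracle, even if $T$ has two strata.

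**(c)** For arbitrary $T$ and $H$, it can be listed with polynomial delay using a $\Sigma_3^P$ oracle.

**Proof (a).** Take $x$ to be empty, and put $T=G\cup\{g\vee h,\ \neg w\to q\}$ and $H=L-\{h\}$. The stable models are $\{h,q\}$, the sets of type I with $q$ added, and the sets of type II. If there is no set of type II, then $\mathrm{Ans}_H(T)=\{\{q\}\}$. Otherwise $\{g,q\}$ is an answer and $\{q\}$ is not. Apply Lemma 5.1 with $F_0=\{\{q\}\}$.

**(b).** Apply Lemma 5.1 to the equivalence of 1 and 2 in the proof of Theorem 6.1.

**(c).** This is the standard backtracking search. Decide the members of $H$ in turn. Before entering a branch, ask whether some member of $\mathrm{Ans}_H(T)$ agrees with the decisions made. This question is in $\Sigma_3^P$, as in Theorem 6.1. ∎

## §7. Conclusions and open questions

We have determined the level of the oracle needed to list minimal answers in output-polynomial time. Unless the polynomial hierarchy collapses, no entry in the following table can be lowered by a level.

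| Database | All minimal answers | Minimal answers within a given $H$ |
|---|---|---|
| Stratified, or admissibly layered | NP (3.6, 5.2) | $\Sigma_3^P$ (6.3) |
| Arbitrary | $\Sigma_2^P$ (2.6, 5.4) | $\Sigma_3^P$ (6.3) |

The following questions remain.

**1.** Our SAT instances grow with the output. Can the minimal answers of a stratified database be listed in output-polynomial time when the working space and the SAT instances are polynomial in $\|T\|$ alone?

**2.** Can Theorem 4.1 be made deterministic? Our lower bounds concern the level of the oracle, and we do not claim that the numbers of calls are optimal.

**3.** Which patterns of dependency, beyond those covered by Definition 3.3, allow a SAT oracle to suffice?

## Appendix A: A worked example

Let $T=\{a\vee b,\ \neg a\to c,\ \neg b\to c\}$, with $a,b$ at level 1 and $c$ at level 2. The stable models are $\{a,c\}$ and $\{b,c\}$, so $\{c\}$ is an answer. A SAT call on the rules alone would not show this, since $\{a,b\}$ is a classical model.

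In stage 1, $\Psi_1=a\vee b$. The empty family has the gap $\emptyset$, and we output $\alpha(\emptyset)=\{a,b\}$. The minimal transversals are now $\{a\}$ and $\{b\}$. Both satisfy $\Psi_1$, so the stage ends.

In stage 2, the answer just found gives
$$\Psi_2\equiv(a\vee b)\wedge\neg(a\wedge b)\wedge(a\vee c)\wedge(b\vee c),$$
which excludes $\{a,b\}$. Suppose that the oracle returns the gap $\{a\}$, whose complement is $\{b,c\}$. Since $\Psi_2$ has no solution with $c$ false, $b$ is discarded. Since $\Psi_2$ is satisfiable, $c$ is retained, and we output $\{c\}$. The minimal transversals are now $\{a,c\}$ and $\{b,c\}$. Both satisfy $\Psi_2$, and the method halts.
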